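# REPEATING THE CONVEX MAJORANT STEP DOES NOT RECOVER BILEVEL TRAINING OF SPARSE NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex majorant approach of Cui and Chen tunes a group sparse neural network by replacing the training problem with one minimization of a convex majorant, whose anchor is an upper level variable in a compact box. We ask whether repeating this step $K$ times recovers the original bilevel problem as $K\to\infty$. The answer is negative in two ways. First, for scalar-output networks of any depth with analytic activation, the limiting feasible set has codimension at most one, under mild assumptions. For a two-layer sigmoid network with $q$ parameters, $r$ hyperparameters and a sufficiently large generic training set, an open set of label vectors on $q-1$ generic validation inputs is fitted exactly for all $K$. The original problem, and even its stationary point relaxation, can do this on at most $r$ inputs. Second, when the optimal values do converge to the correct one, the convergence can be extremely slow. For each $h\ge2$ we construct a sigmoid network with $h$ hidden neurons whose error has exact order $(\log\cdots\log K)^{-2}$, with $h-1$ logarithms.

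**Key words.** Bilevel optimization, convex majorant, sparse neural network, global attractor, topological degree

**AMS subject classifications.** 90C26, 90C30, 37N40, 68T07

## 1. Introduction

We study hyperparameter selection for the feed-forward network

$$\mathcal N(X;u)=W_L\sigma(\cdots\sigma(W_1X+b^1)\cdots)+b^L,$$

where $L\ge2$, $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $b^\ell\in\mathbb R^{n_\ell}$, $n_0=n$ and $n_L=1$. The activation $\sigma$ is real analytic on $\mathbb R$. The main example is the sigmoid $\sigma(t)=1/(1+e^{-t})$. The vector $u=(w,b)\in\mathbb R^q$ collects the weights and biases. Given $N_{tr}$ training samples followed by $N_{va}$ validation samples $(X^i,Y^i)$, let

$$
\begin{aligned}
H(u)&=\frac1{N_{tr}}\sum_{i\le N_{tr}}(\mathcal N(X^i;u)-Y^i)^2,\\
F(u)&=\frac1{N_{va}}\sum_{i>N_{tr}}(\mathcal N(X^i;u)-Y^i)^2,\\
Q(w;\lambda)&=\sum_{\ell=1}^L\sum_{j=1}^{n_{\ell-1}}\alpha_j^\ell\|(W_\ell)_{\cdot j}\|,
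\end{aligned}
$$

where $\lambda=(\alpha^1,\dots,\alpha^L)\in\mathbb R^r_+$ and $r=\sum_\ell n_{\ell-1}$. Cui and Chen [5] consider the bilevel problem

$$\min_{\lambda,u}\ F(u)\qquad\text{s.t.}\quad\lambda\ge0,\ \ u\in S(\lambda),\tag{1.1}$$

in which $S(\lambda)$ is the set of global solutions of

$$\min_u\ f_\lambda(u):=H(u)+Q(w;\lambda)\qquad\text{s.t.}\quad u\in\Omega,\tag{1.2}$$

and $\Omega\subset\mathbb R^q$ is a compact box with nonempty interior.

Fix $\gamma>\ell_H:=\max_\Omega\|\nabla^2H\|$. For an *anchor* $z\in\Omega$, the function

$$G(u;\lambda,z)=H(z)+\nabla H(z)^\top(u-z)+\frac\gamma2\|u-z\|^2+Q(w;\lambda)$$

is a strongly convex majorant of $f_\lambda$ on $\Omega$. Let $T_\lambda(z)$ be its minimizer over $\Omega$. The approach of [5] replaces $u\in S(\lambda)$ by $u=T_\lambda(z)$ and lets the upper level choose $z$. A solution of this relaxation solves (1.1) if it happens to be feasible for (1.1) [5, Theorem 2.2].

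One step is a weak constraint. If $u\in\Omega$ is at distance at least $\max_\Omega\|\nabla H\|/\gamma$ from the boundary, then $z\mapsto u+\nabla H(z)/\gamma$ has a fixed point in $\Omega$, so $u\in T_0(\Omega)$. The natural remedy is to repeat the step:

$$\min_{\lambda,z,u}\ F(u)\qquad\text{s.t.}\quad\lambda\ge0,\ \ z\in\Omega,\ \ u=T_\lambda^K(z).\tag{1.3}$$

The fixed points of $T_\lambda$ form the set $\hat S(\lambda)\supseteq S(\lambda)$ of stationary points of (1.2). Write $V^*$ and $V_K$ for the infima in (1.1) and (1.3), and $\hat V$ for the infimum in (1.1) with $\hat S$ in place of $S$. Since the sets $T^K_\lambda(\Omega)$ are nested,

$$V_1\le V_2\le\cdots\le V_\infty:=\lim_{K\to\infty}V_K\le\hat V\le V^*.\tag{1.4}$$

Every orbit of $T_\lambda$ converges to a stationary point, at least at a polynomial rate [1, 10]. One might therefore expect $V_K$ to approach $\hat V$ at a polynomial rate. Our question is: *how much of the training constraint does (1.3) recover as $K$ grows, and how fast?*

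The closest earlier work concerns unrolled gradient methods with an optimized initial point. Bolte, Le, Pauwels and Vaiter [3, Proposition 5.2] show that, for smooth problems, this construction essentially erases the lower level constraint. Their initial point ranges over the whole space. A compact box changes the problem: for a strongly convex lower level, $T_\lambda^K(\Omega)$ shrinks to the solution. Liu, Liu, Zeng and Zhang [14] use a compact set and prove convergence of the last-iterate model for convex lower levels. For nonconvex ones they use the worst upper level value along the orbit, and observe numerically on a small example that the last iterate can fail. The analysis in [18] uses a fixed initial point. For convex training losses with one penalty per coefficient, the feasible set is described in [4]. There the hyperparameters are as numerous as the parameters, whereas here $r$ is typically much smaller than $q$.

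The limit of $T_\lambda^K(\Omega)$ is a global attractor. Attractors of gradient systems attract exponentially when the equilibria are finitely many and hyperbolic, while for general dissipative systems the rate cannot be controlled [2, 17]. We know of no earlier result on the size of the limiting feasible set for neural networks, or of iterated logarithmic attraction rates for analytic objectives on a compact set.

We prove three things.

(i) The value $V_\infty$ is the minimum of $F$ over the union $\mathcal A$ of the attractors of the maps $T_\lambda$ (Theorem 2.3). This part is standard attractor theory.

(ii) If some network fits the training set better than a constant, then $\mathcal A$ separates an open cylinder in $\mathbb R^q$ (Theorem 3.4). If the architecture has $d$ functional degrees of freedom, problem (1.3) can therefore interpolate an open set of labels on $d-1$ validation inputs, for all $K$ at once (Theorem 3.5). Unconstrained training on the validation set can do so on at most $d$ inputs. For large generic training sets, stationary points can do so on at most $r$ (Theorem 3.6).

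(iii) There are two-layer sigmoid instances with $V_\infty=V^*$ on which accuracy $\varepsilon$ requires a number of steps that is a tower of exponentials in $\varepsilon^{-1/2}$. Its height is the width minus one, and we prove matching upper and lower bounds (Theorem 4.1).

Sections 2, 3 and 4 treat these points in turn, the first two under a mild condition on the box. Section 5 discusses their scope. The data for (iii) are constructed in the Appendix.

**Notation:** $B(u,\rho)$ is a closed Euclidean ball, $J$ denotes a Jacobian, $\Pi$ a projection, $\mathbf 1$ the vector of ones and $\mathbf e^j$ a coordinate vector. We write $\partial f_\lambda=\nabla H+\partial Q$. The $m$-fold iterates of $\exp$ and $\log$ are $\exp_m$ and $\log_m$. Positive constants $c,C$ may change from line to line. They may depend on the instance, on $\gamma$ and on a fixed base point, but never on $\lambda$, the number of steps, $\delta$ or $\varepsilon$. The relation $a\asymp b$ means $cb\le a\le Cb$.

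## 2. Relationship between problems (1.1) and (1.3)

We begin with three properties of one step.

**Lemma 2.1.** *Let $\lambda\ge0$, $z\in\Omega$ and $u=T_\lambda(z)$.*

*(i) $T_\lambda(z)$ is continuous in $(\lambda,z)$ and $2$-Lipschitz in $z$.*

*(ii) $f_\lambda(u)\le f_\lambda(z)-\frac\gamma2\|u-z\|^2$, and $f_\lambda\le f_\lambda(z)$ on the segment $[z,u]$.*

*(iii) If $u\in\operatorname{int}\Omega$, some $\xi\in\partial f_\lambda(u)$ satisfies $\|\xi\|\le2\gamma\|u-z\|$.*

*Proof.* Part (i) is [5, Proposition 2.5 and (2.5)]. Part (ii) holds because $G(\cdot;\lambda,z)$ is $\gamma$-strongly convex, is minimized at $u$, majorizes $f_\lambda$, and equals $f_\lambda$ at $z$. For (iii), the optimality condition allows us to take $\xi=\nabla H(u)-\nabla H(z)-\gamma(u-z)$. ∎

Define

$$A(\lambda)=\bigcap_{K\ge1}T_\lambda^K(\Omega),\qquad\mathcal A=\bigcup_{\lambda\ge0}A(\lambda).$$

Every point of $\mathcal A$ is feasible in (1.3) for all $K$. We shall use the closure property

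$$u^k\in T_{\lambda^k}^{K_k}(\Omega),\quad K_k\to\infty,\quad(\lambda^k,u^k)\to(\lambda,u)\quad\Longrightarrow\quad u\in A(\lambda).\tag{2.1}$$

To see this, fix $K$, write $u^k=T^K_{\lambda^k}(z^k)$ for large $k$, and pass to a convergent subsequence of $z^k$.

Let $\bar Y$ be the mean training label. The next assumption holds for the box $[-20,20]^q$ used in [5] whenever $|\bar Y|<20$.

**Assumption 2.2.** *In the box $\Omega$, the interval of each weight has $0$ in its interior, and the interval of $b^L$ has $\bar Y$ in its interior.*

**Theorem 2.3.** *Under Assumption 2.2, $\mathcal A$ is compact and $V_\infty=\min_{\mathcal A}F$. Moreover, $A(\lambda)=S(\lambda)$ if and only if $\hat S(\lambda)=S(\lambda)$.*

*Proof.* Put $\Lambda=\max_{z\in\Omega}\|\nabla H(z)-\gamma z\|$. The minimization of $G$ separates over columns, and a column with $\alpha_j^\ell\ge\Lambda$ is set to zero. We may therefore restrict $\lambda$ to $[0,\Lambda]^r$. The sets $\bigcup_\lambda T_\lambda^K(\Omega)$ are then compact and nested, and their intersection is $\mathcal A$ by (2.1). This proves the first assertion.

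Since $S(\lambda)\subseteq\hat S(\lambda)\subseteq A(\lambda)$, one implication of the second assertion is clear. For the other, let $u\in A(\lambda)$. By Lemma 2.1(ii), an orbit of length $K$ ending at $u$ contains a point $y$ with $f_\lambda(y)\ge f_\lambda(u)$ and

$$\|T_\lambda(y)-y\|^2\le\frac{2(\max_\Omega f_\lambda-\min_\Omega f_\lambda)}{\gamma K}.$$

Letting $K\to\infty$ yields a stationary point whose value is at least $f_\lambda(u)$. If that point is a global minimizer, so is $u$. ∎

## 3. Size of the limiting feasible set of problem (1.3)

Assumption 2.2 is in force in Sections 3.1 and 3.2.

### 3.1. A separation theorem

Let $h=n_{L-1}$ and write $u=(\theta,v,\beta)$. Here $\theta$ collects the parameters of all hidden layers and ranges over a box $\Theta$, while $v=W_L^\top\in\mathbb R^h$ and $\beta=b^L-\bar Y$. Let $\phi^i(\theta)\in\mathbb R^h$ be the output of the last hidden layer at the training input $X^i$. Expanding the squares gives

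$$H(u)=H_0-\chi(\theta)^\top v+R(u),\tag{3.1}$$

where $H_0$ is the loss of the constant predictor $\bar Y$, and

$$\chi(\theta)=\frac2{N_{tr}}\sum_{i\le N_{tr}}(Y^i-\bar Y)\phi^i(\theta),\qquad R(u)=\frac1{N_{tr}}\sum_{i\le N_{tr}}(v^\top\phi^i(\theta)+\beta)^2.$$

Call $\theta\in\operatorname{int}\Theta$ *regular* if all $\chi_j(\theta)$ are nonzero and $J\chi(\theta)$ has rank $h$.

**Lemma 3.1.** *If $\min_\Omega H<H_0$, then almost every $\theta\in\Theta$ is regular.*

*Proof.* Let $\theta_j$ consist of the incoming weights and the bias of the $j$th neuron in the last hidden layer. Let $\theta'$ contain the parameters of all earlier layers. Then $\chi_j(\theta)=\tilde\chi(\theta',\theta_j)$ for a single analytic function $\tilde\chi$, and $\tilde\chi\not\equiv0$ by (3.1).

If the incoming weights vanish, the neuron is constant on the data, so $\tilde\chi=0$. Hence $\nabla_{\theta_j}\tilde\chi\not\equiv0$. Off the zero set of a nonzero analytic function, all $\chi_j$ and all $\nabla_{\theta_j}\chi_j$ are therefore nonzero. As $\chi_i$ does not depend on $\theta_j$ for $i\ne j$, the rank is $h$ there. ∎

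Fix a regular $\theta^*$, and put $s_j=\operatorname{sign}\chi_j(\theta^*)$ and $u^*=(\theta^*,0,0)\in\operatorname{int}\Omega$. We penalize only the output layer and start from a constant network. For $p=(\theta^0,\alpha)\in\Theta\times\mathbb R^h_+$, set

$$\lambda=(0,\dots,0,\alpha),\qquad u^k(p)=T_\lambda^k(\theta^0,0,0).$$

The decrease of the objective from its initial value is

$$E(u):=H_0-f_\lambda(u)=\chi(\theta)^\top v-\sum_j\alpha_j|v_j|-R(u).\tag{3.2}$$

Write $E_k=E(u^k)$ and $\Delta_k=\|u^k-u^{k-1}\|$. By Lemma 2.1,

$$E_0=0,\qquad E_k-E_{k-1}\ge\tfrac\gamma2\Delta_k^2,\qquad\Delta_{k+1}\le2\Delta_k.\tag{3.3}$$

The next lemma uses the Łojasiewicz length argument in the form of [1]. What matters is that its constants do not depend on $\alpha$ or $k$.

**Lemma 3.2.** *There are $\rho,M>0$ such that, for all $p$ and $k$, if $u^k\in B(u^*,\rho)$ and $M\sqrt{E_k}\le\rho$, then $\|u^0-u^k\|\le M\sqrt{E_k}$.*

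*Proof.* Choose $\rho$ with $B(u^*,2\rho)\subset\operatorname{int}\Omega$. Let $u$ lie in this ball and let $\xi\in\partial f_\lambda(u)$. We have

$$\xi_\theta=-J\chi(\theta)^\top v+\nabla_\theta R,\qquad\|\nabla_\theta R\|\le C(\|v\|+|\beta|)\|v\|.$$

Since $J\chi(\theta^*)$ has rank $h$, decreasing $\rho$ gives $\|v\|\le C\|\xi\|$. The identity $\xi_\beta=2\beta+\frac2{N_{tr}}\sum_iv^\top\phi^i$ then gives $|\beta|\le C\|\xi\|$.

As functions of $(v,\beta)$, the first two terms on the right of (3.2) are positively homogeneous of degree one, and $R$ is homogeneous of degree two. Thus $\xi_v^\top v+\xi_\beta\beta=R(u)-E(u)$, and

$$E(u)=R(u)-\xi_v^\top v-\xi_\beta\beta\le C\|\xi\|^2.$$

If $i\ge1$ and $u^i\in B(u^*,2\rho)$, Lemma 2.1(iii) now yields $\sqrt{E_i}\le C\Delta_i$. When $E_i>0$, it follows from (3.3) that

$$\sqrt{E_i}-\sqrt{E_{i-1}}\ge\frac{E_i-E_{i-1}}{2\sqrt{E_i}}\ge\frac{\Delta_i}M$$

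for a constant $M$. When $E_i=0$, we have $\Delta_i=0$ and the outer inequality still holds.

Hence, if $u^i,\dots,u^k$ lie in $B(u^*,2\rho)$, then $\|u^{i-1}-u^k\|\le M\sqrt{E_k}\le\rho$, so $u^{i-1}$ lies in that ball too. Downward induction on $i$ finishes the proof. ∎

Extend $u^k(p)$ to real times $t$ by linear interpolation. The result $u^t(p)$ is continuous in $(t,p)$. Define

$$p^*=\big(\theta^*,|\chi_1(\theta^*)|,\dots,|\chi_h(\theta^*)|\big),$$

$$U_\delta=\{(\theta,v):\ \|\theta-\theta^*\|<\delta,\ \ 0<s_jv_j<\delta\text{ for all }j\}.$$

The set $U_\delta$ is open and convex in $\mathbb R^{q-1}$.

**Lemma 3.3.** *There is $M_1>0$ such that, for all sufficiently small $\delta$, all $t\ge1$ and all $p$, if $u^t(p)=(\theta,v,\beta)$ and $(\theta,v)\in U_\delta$, then*

$$|\beta|\le M_1\sqrt\delta,\qquad\|p-p^*\|\le M_1\sqrt\delta.$$

*Proof.* Let $k=\lfloor t\rfloor$. Lemma 2.1(ii) and (3.2) give

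$$0\le E_k\le E(u^t)\le C\delta-R(u^t).$$

Thus $R(u^t)\le C\delta$, which implies $|\beta|\le C\sqrt\delta$. Also $E_k\le C\delta$, so $\Delta_k,\Delta_{k+1}\le C\sqrt\delta$ by (3.3). Both $u^k$ and $u^{k+1}$ are therefore within $C\sqrt\delta$ of $u^*$. For small $\delta$, Lemma 3.2 gives $\|\theta^0-\theta^*\|\le C\sqrt\delta$.

Fix $j$. At one of the points $u^k,u^{k+1}$ we have $s_jv_j>0$. At that point the $v_j$-component of every subgradient equals $\partial_{v_j}H+s_j\alpha_j$, and Lemma 2.1(iii) bounds its absolute value by $C\sqrt\delta$. Since $\partial_{v_j}H(u^*)=-\chi_j(\theta^*)$, we get $\big|\alpha_j-|\chi_j(\theta^*)|\big|\le C\sqrt\delta$. ∎

**Theorem 3.4.** *For every regular $\theta^*$ there are $\delta,\kappa>0$ such that every continuous path in $U_\delta\times\mathbb R$ from $\{\beta<-\kappa\}$ to $\{\beta>\kappa\}$ meets*

$$\mathcal A_0:=\mathcal A\cap\{|\beta|\le\kappa\}.$$

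*In particular, every $(\theta,v)\in U_\delta$ can be completed by an output bias to a network that is feasible in (1.3) for all $K$.*

*Proof.* Let $D$ be an open ball centered at $p^*$ such that $\overline D\subset\Theta\times\mathbb R_+^h$ and $s_j\chi_j(\theta^0)>0$ on $\overline D$ for all $j$. Choose $\delta$ so small that Lemma 3.3 applies and $\kappa:=M_1\sqrt\delta$ is less than the radius of $D$.

For a path $\Gamma:[-1,1]\to U_\delta\times\mathbb R$ as in the statement, and $t\ge1$, consider

$$\Psi_{t,\Gamma}(p,\tau)=u^t(p)-\Gamma(\tau),\qquad(p,\tau)\in\overline D\times[-1,1]\subset\mathbb R^q.$$

By Lemma 3.3, this map has no zero with $p\in\partial D$ or $\tau=\pm1$. The admissible paths form a convex set. By homotopy invariance [6], the Brouwer degree of $\Psi_{t,\Gamma}$ on $D\times(-1,1)$ at $0$ is independent of both $t$ and $\Gamma$.

We compute it for $t=1$ and $\Gamma(\tau)=(\theta^*,\varepsilon s,2\kappa\tau)$, with $\varepsilon>0$ small. By (3.1), $\nabla H(\theta^0,0,0)=(0,-\chi(\theta^0),0)$. Hence $u^1(p)=(\theta^0,v^1,0)$, where $v_j^1$ is the projection of

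$$\frac{s_j}\gamma\max\{s_j\chi_j(\theta^0)-\alpha_j,\,0\}$$

onto the interval of $v_j$. The only zero of $\Psi_{1,\Gamma}$ is given by $\theta^0=\theta^*$, $\alpha_j=|\chi_j(\theta^*)|-\gamma\varepsilon$ and $\tau=0$. Near this zero the map is smooth. Its Jacobian is block triangular, with diagonal blocks $I$, $-\operatorname{diag}(s)/\gamma$ and $-2\kappa$. The degree is therefore $\pm1$.

Consequently, for any admissible $\Gamma$ and every integer $K\ge1$, there are $p_K\in D$ and $\tau_K$ with $\Gamma(\tau_K)=u^K(p_K)$. These points satisfy $|\beta|\le\kappa$. Pass to a convergent subsequence of $(p_K,\tau_K)$ and apply (2.1). ∎

### 3.2. Interpolation by problem (1.3)

A large set of parameters could still represent few functions. We now rule this out. The *functional dimension* of the architecture is

$$d=\max_{u\in\mathbb R^q}d(u),\qquad d(u)=\dim\operatorname{span}\{\nabla_u\mathcal N(X;u):X\in\mathbb R^n\}.$$

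The number $d(u)$ does not depend on $b^L$, and by analyticity it equals $d$ on a dense open set.

For two-layer sigmoid networks, $d=q$. Indeed, by [11] the $q$ partial derivatives are linearly independent functions of $X$ whenever all output weights and all rows of $W_1$ are nonzero and no two rows of $(W_1,b^1)$ agree up to sign. See [12] for identifiability of deeper networks.

Let $P(u)\in\mathbb R^{N_{va}}$ be the vector of validation predictions. If $N_{va}>d$, then $P(\mathbb R^q)$ has measure zero by Sard's theorem. The bound on $N_{va}$ below thus cannot be improved by more than one.

**Theorem 3.5.** *Suppose that $\min_\Omega H<H_0$ and $N_{va}\le d-1$. For almost every choice of validation inputs, there is a nonempty open set of validation label vectors for which $V_K=0$ for all $K$.*

*Proof.* It suffices to show that $P(\mathcal A)$ has nonempty interior. Choose a regular $\theta^*$ by Lemma 3.1 and apply Theorem 3.4. Write $y=(\theta,v)$. Take an open ball $U\subset U_\delta$, with center $y^0$ and radius $\varepsilon$, such that $d(u)=d$ on $Z:=U\times\mathbb R$.

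The set $Z\setminus\mathcal A_0$ is open by Theorem 2.3. Let $O$ be its component containing $U\times(-\infty,-\kappa)$. Then $O$ is open and path connected, and $\partial O\cap Z\subset\mathcal A_0$. By Theorem 3.4, $O\subset\{\beta\le\kappa\}$.

Consider

$$\psi(u)=\beta-4\kappa\|y-y^0\|^2/\varepsilon^2.$$

The set $\overline O\cap\{\psi\ge-2\kappa\}$ contains $(y^0,-2\kappa)$. Its points satisfy $-2\kappa\le\beta\le\kappa$ and $\|y-y^0\|^2\le3\varepsilon^2/4$, so it is a compact subset of $Z$. Thus $\psi$ attains its maximum over $\overline O$ at some $\tilde u\in Z$. This point does not depend on the validation data, and $\nabla\psi(\tilde u)\ne0$.

Since $d(\tilde u)\ge N_{va}+1$, we can choose the validation inputs one at a time so that $\nabla\psi(\tilde u)$ and the rows of $JP(\tilde u)$ are linearly independent. By analyticity, this holds for almost all validation inputs. For such inputs, $\tilde u$ has a neighborhood $Z'\subset Z$ with a smooth chart onto an open box whose first $N_{va}+1$ coordinates are $(P,\psi)$.

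Start at any point of the nonempty open set $O\cap Z'$. Increase the coordinate $\psi$, keeping the other chart coordinates fixed, until it exceeds $\psi(\tilde u)$. This path leaves $O$, so it meets $\mathcal A_0$, and $P$ is constant along it. Therefore $P(\mathcal A)$ contains the nonempty open set $P(O\cap Z')$. ∎

### 3.3. Comparison with problem (1.1)

Call the training inputs *determining* if any two networks with parameters in $\Omega$ that agree on these inputs agree on $\mathbb R^n$. By Sontag's theorem on analytically parametrized families [16], almost every choice of $N_{tr}\ge2q+1$ inputs is determining.

The next proof combines the classical fact that critical points of a family generate an isotropic set with a tame dimension count, in the spirit of [8].

**Theorem 3.6.** *Suppose that the training inputs are determining. For almost every vector of training labels and any $N_{va}>r$ validation inputs, we have $V^*\ge\hat V>0$ for all validation label vectors outside a closed set of measure zero.*

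*Proof.* All sets and maps below are globally subanalytic. We use the following facts about this o-minimal structure [7]: definable selections exist; definable maps are $C^2$ on the pieces of a finite partition into $C^2$ manifolds; dimension obeys the fiber formula; and dimension does not increase under definable maps or closure.

Put $N=N_{tr}$ and let $P_{tr}:\Omega\to\mathbb R^N$ be the training prediction map. Define

$$\mathcal Z=\{(\lambda,Y,\hat Y):\ \hat Y=P_{tr}(u)\text{ for some stationary point }u\text{ of (1.2) with labels }Y\}.$$

Fix $\lambda$ and select such a point $u(Y,\hat Y)$ definably on the fiber $\mathcal Z_\lambda\subset\mathbb R^{2N}$. Partition $\mathcal Z_\lambda$ into finitely many $C^2$ manifolds, on each of which $u$ is $C^2$ and has a fixed set of zero columns and active bounds.

On one such manifold, $f=\|\hat Y-Y\|^2/N+Q(w;\lambda)$ is $C^2$. The differential $\mathrm du$ vanishes in the zero columns and in the active coordinates. Stationarity therefore gives $\nabla H^\top\mathrm du+\mathrm dQ=0$, so

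$$\mathrm df=\frac2N\sum_i(Y^i-\hat Y^i)\,\mathrm dY^i.$$

Taking the exterior derivative shows that the symplectic form $\sum_i\mathrm d\hat Y^i\wedge\mathrm dY^i$ vanishes on the manifold. Its dimension is thus at most $N$.

It follows that $\dim\mathcal Z\le r+N$. For almost every $Y$, the fiber of $\mathcal Z$ over $Y$ has dimension at most $r$, and so does $P_{tr}(\bigcup_\lambda\hat S(\lambda))$. Because the inputs are determining, $P$ is a definable function of $P_{tr}$ on $\Omega$. The closure of $P(\bigcup_\lambda\hat S(\lambda))$ therefore has dimension at most $r<N_{va}$. For validation labels outside this closure, $\hat V>0$. ∎

**Corollary 3.7.** *Consider a two-layer sigmoid network, so that $q=n_1(n+2)+1$ and $r=n+n_1$. Let $\Omega=[-a,a]^q$, $N_{tr}\ge2q+1$ and $r<N_{va}<q$. For almost every training set with $|\bar Y|<a$, every $\gamma>\ell_H$ and almost every choice of validation inputs, there is a nonempty open set of validation label vectors on which*

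$$V_1=V_2=\cdots=V_\infty=0<\hat V\le V^*.$$

*Proof.* If the training inputs are not all equal, some $\theta\in\Theta$ gives a neuron that is nonconstant on them. For almost all training labels we then have $\chi(\theta)\ne0$. Taking $\beta=0$ and $v$ a small positive multiple of $\chi(\theta)$ in (3.1) shows that $\min_\Omega H<H_0$. Now remove the closed null set of Theorem 3.6 from the open set of Theorem 3.5. ∎

For example, the architecture used for the Facebook data in [5] has $n=53$ and $n_1=10$. The two thresholds are then $r=63$ and $q-1=550$.

## 4. Rate of convergence of problem (1.3)

We turn to instances on which the limit is correct.

**Theorem 4.1.** *For every $h\ge2$ there are a two-layer sigmoid network with $2h$ inputs and $h$ hidden neurons, a unit cube $\Omega$, and finite training and validation sets with the following property. For every $\gamma>\ell_H$, we have $V_\infty=\hat V=V^*$ and, for all large $K$,*

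$$V^*-V_K\asymp\frac1{(\log_{h-1}K)^2}.$$

The proof follows orbits backward. A coordinate of size $\varepsilon$ needs about $1/\varepsilon$ steps to grow. During that time the next coordinate shrinks to about $e^{-c/\varepsilon}$, and it must then grow in the same slow way. Exponentially flat passage near a saddle-node is classical in the theory of planar polycycles [13]. A chain of saddles was used in [9] to delay gradient descent for a time exponential in the dimension. Our construction draws on both ideas.

Put $\omega_j(t)=t^2(1-t)$ for $j<h$, and $\omega_h(t)=t^2$. The following proposition is proved in the Appendix.

**Proposition 4.2.** *The cube and the data can be chosen, independently of $\gamma$, so that a face $\Omega_0$ of $\Omega$, identified with $[0,1]^h$ through $x_j=(W_1)_{jj}$, has the following properties.*

*(i) For each $\gamma>\ell_H$ there is $K_0$ such that $T_\lambda^{K_0}(\Omega)\subset\Omega_0$ for all $\lambda\ge0$. The face is invariant, and on it*

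$$T_\lambda(x)_j=\Pi_{[0,1]}\big(x_j-(\partial_jH(x)+\alpha_j^1)/\gamma\big).$$

*The point $x=0$ belongs to $S(\lambda)$ for some $\lambda$.*

*(ii) With the conventions $x_0=1$ and $x_{h+1}=0$,*

$$\partial_jH(x)=a_j(x_j)+\nu g'(x_j)\big[g(x_{j+1})-(1-g(x_{j-1}))\big],\tag{4.1}$$

*where $\nu>0$, $g(0)=0$, $g(1)=1$, and $g'(t)\asymp t(1-t)$ and $a_j(t)\asymp\omega_j(t)$ on $[0,1]$.*

*(iii) We have $F(0)-F(x)\le Cx_1^2$ on $\Omega_0$, and $F(0)-F(\varepsilon\mathbf 1)\ge c\varepsilon^2$ for small $\varepsilon>0$. If $F(x)<F(0)$, then $\min_jx_j\ge cx_1$.*

A *backward chain of length $K$* for $\lambda$ is a sequence $x^0,\dots,x^K$ in $[0,1]^h$ with $x^k=T_\lambda(x^{k+1})$. By (4.1), $\partial_jH$ vanishes when $x_j=0$. Hence

$$|\partial_jH(x)|\le\ell_Hx_j.\tag{4.2}$$

**Lemma 4.3.** *For $\lambda=0$ and small $\varepsilon>0$, there is a backward chain with $x^0=\varepsilon\mathbf 1$ and length at least $\exp_{h-1}(c/\varepsilon)$.*

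*Proof.* Let $\Phi(x)=x-\nabla_xH(x)/\gamma$ and $\eta=1-\ell_H/\gamma>0$. Then $\Phi_j(x)\ge\eta x_j$ by (4.2). Moreover, $\Phi_j=0$ when $x_j=0$, and $\Phi_j=1$ when $x_j=1$ and $j<h$.

By the Poincaré–Miranda theorem, every $y\in[0,1]^h$ with $y_h\le\eta$ equals $\Phi(x)$ for some $x\in[0,1]^h$. So a chain ending at a point with $x_h^k\le\eta$ can be extended, with

$$x^{k+1}=x^k+\nabla_xH(x^{k+1})/\gamma,\qquad x^{k+1}\le x^k/\eta.\tag{4.3}$$

Fix $j$ and suppose that $x_i^k\le2\delta$ for all $i\ge j$, where $\delta$ is sufficiently small. Then the extension exists, and $x_i^{k+1}\le2\delta/\eta$ for $i\ge j$. At $x=x^{k+1}$, formula (4.1) gives $\partial_jH\le C\delta^2$. For $i>j$, the bracket in (4.1) is at most $-1/2$ and $a_i(x_i)\le Cx_i^2$, so $\partial_iH\le-cx_i$. By (4.3),

$$x_j^{k+1}\le x_j^k+C\delta^2,\qquad x_i^{k+1}\le\frac{x_i^k}{1+c}\quad(i>j).$$

By induction, there are $c_1,c_2>0$ with the following property. If the coordinates $i\ge j$ at the end of a chain are at most $\delta$, then the chain can be extended by $\lfloor c_1/\delta\rfloor$ steps, during which these coordinates stay at most $2\delta$. At the new end, the coordinates $i>j$ are at most $e^{-c_2/\delta}$.

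Apply this for $j=1,\dots,h$ with $\delta_1=\varepsilon$ and $\delta_{j+1}=e^{-c_2/\delta_j}$. For small $\varepsilon$, all $\delta_j$ are small, and

$$\frac{c_2}{2\delta_{j+1}}\ge\exp\Big(\frac{c_2}{2\delta_j}\Big),\qquad\Big\lfloor\frac{c_1}{\delta_h}\Big\rfloor\ge\exp\Big(\frac{c_2}{2\delta_{h-1}}\Big).$$

The last stage alone has length at least $\exp_{h-1}(c_2/(2\varepsilon))$. ∎

**Lemma 4.4.** *Let $\lambda\ge0$ and $0<\varepsilon\le1$. Every backward chain with $\min_jx_j^0\ge\varepsilon$ has length $K\le\exp_{h-1}(C/\varepsilon)$.*

*Proof.* If $x_j^k>0$, it is at most the argument of the projection in Proposition 4.2(i). Using $\alpha^1_j\ge0$ and (4.2), we obtain

$$x_j^{k+1}\ge x_j^k+\partial_jH(x^{k+1})/\gamma,\qquad x_j^{k+1}\ge x_j^k/2.\tag{4.4}$$

Thus $x_j^k\ge2^{-k}\varepsilon$, and (4.4) holds along the whole chain.

Set $k_0=0$. We construct integers $k_j=\lceil C2^{k_{j-1}}/\varepsilon\rceil$, with $C\ge1$, such that $K\le k_h$ and, for $j<h$,

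$$1-x_j^k\le e^{-ck}\qquad(k_j\le k\le K).\tag{4.5}$$

For $j=0$ this holds by the convention $x_0=1$. Assume it for $j-1$ and write $t_k=x_j^k$. All statements below concern indices at most $K$, and are vacuous if there are none.

We have $1-g(t)\le C(1-t)$ and $g'(t)\le C\omega_j(t)/t$. Dropping the nonnegative term containing $g(x_{j+1})$ in (4.1), we get from (4.4) that

$$t_{k+1}-t_k\ge\frac{\omega_j(t_{k+1})}{t_{k+1}}\big(c_1t_{k+1}-C_1e^{-c_1k}\big)\qquad(k\ge k_{j-1})\tag{4.6}$$

for some constants $c_1,C_1>0$. In particular, $(1+C_1e^{-c_1k})t_{k+1}\ge t_k$. The product of these factors converges, so

$$t_k\ge\mu:=c\,2^{-k_{j-1}}\varepsilon\qquad(k\ge k_{j-1}).$$

For $C$ large and $k\ge C/\mu$, we have $k\ge k_{j-1}$ and $C_1e^{-c_1k}\le c_1\mu/2$. Then (4.6) gives

$$t_{k+1}-t_k\ge\tfrac{c_1}2\,\omega_j(t_{k+1})\ge0.\tag{4.7}$$

While $t_{k+1}\le1/2$, this implies $1/t_k-1/t_{k+1}\ge c_1/4$. Hence $t_k>1/2$ for all $k\ge k':=\lceil C/\mu\rceil$, with a larger $C$.

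If $j<h$, inequality (4.7) gives $(1+c_1/8)(1-t_{k+1})\le1-t_k$ for $k\ge k'$. This proves (4.5) for any $k_j\ge2k'$. If $j=h$, it gives $t_{k+1}-t_k\ge c_1/8$, so $K\le k'+8/c_1$. In both cases $k_j$ can be taken of the stated form.

Finally, $1/\varepsilon\le k_1\le C/\varepsilon$ and the $k_j$ increase. Thus $k_j\le e^{C_2k_{j-1}}$ for $j\ge2$ and a constant $C_2$. Since $2C_2\le e^{C_2}$, we have $2C_2k_j\le\exp(2C_2k_{j-1})$, and the bound follows. ∎

*Proof of Theorem 4.1.* By Lemma 4.3, the point $\varepsilon\mathbf 1$ with $\varepsilon=c/\log_{h-1}K$ lies in $T_0^K(\Omega)$ for large $K$. Proposition 4.2(iii) gives

$$F(0)-V_K\ge c(\log_{h-1}K)^{-2}.$$

Conversely, by Proposition 4.2(i), every point of $T_\lambda^K(\Omega)$ is a point $x\in\Omega_0$ that starts a backward chain of length $K-K_0$. If $F(x)<F(0)$, then $\min_jx_j\ge cx_1>0$. Lemma 4.4 gives $x_1\le C/\log_{h-1}(K-K_0)$, and therefore

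$$F(0)-V_K\le C(\log_{h-1}K)^{-2}.$$

In particular, $V_\infty=F(0)$. Since $x=0$ is feasible for (1.1), we have $V^*\le F(0)$, and (1.4) gives $V_\infty=\hat V=V^*$. ∎

*Remark 4.5.* The two lemmas apply unchanged to projected gradient descent $T$ on $[0,1]^h$, with step $1/\gamma<1/\ell_H$, for the polynomial of degree six

$$H(x)=\sum_{j\le h}\frac{x_j^3}3-\sum_{j<h}\frac{x_j^4}4-\sum_{j=2}^h(1-g(x_{j-1}))g(x_j),\qquad g(t)=3t^2-2t^3.$$

Lemma 4.4 places its attractor $A$ in $\{\min_jx_j=0\}$. Lemma 4.3 then gives $\max_z\operatorname{dist}(T^K(z),A)\ge c/\log_{h-1}K$. So no fixed iterated logarithm bounds the attraction rate for all polynomials of degree six, although each orbit converges at least at a polynomial rate.

## 5. Conclusion

Repeating the convex majorant step leads to optimization over attractors, which can be far larger than the set of stationary points. Under the assumptions of Section 3, the training data remove at most one degree of freedom from the relaxed model, however many steps are taken. Even when the limiting value is correct, approaching it can take a tower of exponentials of steps. Formulations that force stationarity in the limit, such as the trajectory maximum of [14], thus differ essentially from taking more steps.

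These results concern global optimal values. They do not contradict the experiments in [5], where a local method is started from a trained anchor. The networks found in Section 3 have small output weights and use zero penalties on the hidden layers, which (1.1) permits. The instances in Section 4 are deliberately degenerate, and their cube does not contain the origin. We leave open the size of $\mathcal A$ when all hyperparameters are bounded away from zero, and whether every analytic instance admits some iterated logarithmic rate.

## 6. APPENDIX

*Proof of Proposition 4.2.* Write the inputs as $X=(X',X'')\in\mathbb R^h\times\mathbb R^h$. Let $\underline u$ be given by $W_1=(0,I_h)$, $W_2=\mathbf 1^\top$ and zero biases, and put $\Omega=\underline u+[0,1]^q$. Let $\Omega_0$ be the face on which all coordinates other than $x_j=(W_1)_{jj}$ are at their lower bounds. On $\Omega_0$,

$$\mathcal N(X;x)=\sum_{j=1}^h\sigma(X_j'x_j+X_j'').$$

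Input entries that are not specified below are zero, so the corresponding neurons output $1/2$. We work with sums of squared errors, since dividing by the sample sizes changes only the constants.

*Step 1: coupling the neurons.* Choose $\vartheta>0$ with $\cosh\vartheta=(1+\sqrt5)/2$, and put

$$\psi_1(t)=\sigma(2\vartheta(2t-1)),\qquad\psi_2(t)=\sigma(-\vartheta(2t-1)),\qquad\psi=\psi_1+\psi_2.$$

With $y=\cosh(\vartheta(2t-1))$, the identity $\sigma'(s)=1/(2+2\cosh s)$ gives

$$\psi'(t)=\vartheta\,\frac{1+y-y^2}{y^2(1+y)}.$$

This is positive on $(0,1)$ and has simple zeros at $0$ and $1$. Thus $g=(\psi-\psi(0))/(\psi(1)-\psi(0))$ has the properties required in (ii).

For each $j=2,\dots,h$ and $i,i'\in\{1,2\}$, take a training sample with label $(h-2)/2$ on which neurons $j-1$ and $j$ output $\psi_i(x_{j-1})$ and $\psi_{i'}(x_j)$. For fixed $j$, the four squared errors sum to $2\psi(x_{j-1})\psi(x_j)$ plus functions of one variable. The total loss on $\Omega_0$ is therefore

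$$-\nu\sum_{j=2}^h(1-g(x_{j-1}))g(x_j),\qquad\nu=2(\psi(1)-\psi(0))^2,$$

plus a sum of analytic functions of one variable. Denote their derivatives by $a_j(x_j)$. Then (4.1) holds, and the training samples added below change only the $a_j$ in that formula.

*Step 2: shaping the $a_j$.* For $\varphi\in C^3[0,1]$, let $\mathcal J\varphi=(\varphi(0),\varphi'(0),\varphi(1))$. The Hermite remainder formula gives

$$\mathcal J\varphi=0\quad\Longrightarrow\quad|\varphi(t)|\le\|\varphi\|_{C^3}\,t^2(1-t)\le\|\varphi\|_{C^3}\,\omega_j(t).\tag{6.1}$$

As $\sigma$ is smooth and not a polynomial, the functions $\sigma(at+b)$ span a dense subspace of $C^4[0,1]$ [15, Theorem 4.1]. We can therefore choose finitely many such functions $\sigma_l$ so that $\mathcal V=\operatorname{span}\{\sigma_l'\}$ satisfies $\mathcal J\mathcal V=\mathbb R^3$ and contains functions $\tilde\omega_j$ with

$$\mathcal J\tilde\omega_j=\mathcal J\omega_j,\qquad\|\tilde\omega_j-\omega_j\|_{C^3}\le1/2.$$

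To do so, first choose three functions that make $\mathcal J$ onto. Then approximate each $\omega_j$, and use those three to correct the small error in $\mathcal J$. By (6.1), $\omega_j/2\le\tilde\omega_j\le3\omega_j/2$.

For each pair $(j,l)$, add a sample on which neuron $j$ outputs $\sigma_l(x_j)$. Changing its label by $\tau$ adds $-2\tau\sigma_l'$ to $a_j$. We can thus add any element of $\mathcal V$ to $a_j$. First arrange that $\mathcal Ja_j=0$, so that $|a_j|\le C\omega_j$ by (6.1). Then add a large multiple of $\tilde\omega_j$ to obtain

$$2\omega_j\le a_j\le C\omega_j.\tag{6.2}$$

*Step 3: making the face absorbing.* Let $M_0$ bound the absolute values on $\Omega$ of all first partial derivatives of the loss constructed so far, uniformly over changes of at most $1$ in each label. Add $h+1$ samples with label $-M<0$. Sample $0$ has input $(0,\mathbf 1)$. For $j=1,\dots,h$, sample $j$ has input $(\mathbf e^j,\zeta\mathbf e^j)$, where $\zeta>0$.

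These inputs and all parameters in $\Omega$ are nonnegative. Hence every first partial derivative of each new squared error is nonnegative on $\Omega$. For a constant $c>0$ independent of $M$ and $\zeta$, we also have two lower bounds.

- On $\Omega$, sample $0$ contributes at least $cM$ to the derivative in every coordinate outside the first $h$ columns of $W_1$. This is because its pre-activations are bounded and the entries of $W_2$ are at least $1$.
- On the face where those coordinates are at their lower bounds, sample $j$ gives neuron $k\ne j$ the pre-activation $(W_1)_{kj}\in[0,1]$. It therefore contributes at least $cM$ to the derivative in $(W_1)_{kj}$.

Fix $M$ with $cM\ge M_0+1$. On $\Omega_0$, sample $0$ adds a constant to the loss, and sample $j$ adds

$$\big(\sigma(x_j+\zeta)+(h-1)/2+M\big)^2.$$

The derivative $\varphi_\zeta$ of this function tends to zero in $C^3[0,1]$ as $\zeta\to\infty$. Cancel $\mathcal J\varphi_\zeta$ by changing the labels of Step 2 by $O(\|\varphi_\zeta\|_{C^3})$. For large $\zeta$, each label changes by at most $1$. The total change of each $a_j$ then lies in $\ker\mathcal J$ and has $C^3$ norm at most $1$. By (6.1) and (6.2), $\omega_j\le a_j\le C\omega_j$. This completes the training set and proves (ii).

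To prove (i), let $u=T_\lambda(z)$. If $u_i>\underline u_i$, then $u_i>0$, and the $i$th components of all subgradients of $Q$ and of all normals to $\Omega$ at $u$ are nonnegative. The optimality condition gives

$$u_i\le\max\{\underline u_i,\ z_i-\partial_{u_i}H(z)/\gamma\}.$$

By the first lower bound, every coordinate outside the first $h$ columns decreases by at least $1/(\gamma N_{tr})$ per step until it reaches its lower bound, where it stays. By the second, the same then happens to the off-diagonal entries of those columns. So $\Omega_0$ is invariant, and $K_0=2\lceil\gamma N_{tr}\rceil$ works.

On $\Omega_0$ we have $Q=\sum_{j\le h}\alpha_j^1x_j+\text{const}$. Minimizing $G$ over this face gives the formula for $T_\lambda$. Lowering the other coordinates in the same two stages decreases $f_\lambda$, so $S(\lambda)\subset\Omega_0$. If $\alpha_j^1>\max_{\Omega_0}|\partial_jH|$ for all $j\le h$, then $S(\lambda)$ consists of the point $x=0$. This proves (i).

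*Step 4: the validation set.* Let $\bar\sigma=\sigma-1/2$. This function is odd, and $\bar\sigma(t)\asymp t$ on $[0,1]$. Take two samples with inputs $(\pm\mathbf e^1,\mathbf e^1)$ and common label $y+(h-1)/2$. Their total loss on $\Omega_0$ is $D(x_1)$, where

$$D(t)=(\sigma(1+t)-y)^2+(\sigma(1-t)-y)^2.$$

The function $D$ is even, and $D''(0)=4[\sigma'(1)^2+(\sigma(1)-y)\sigma''(1)]$. Since $\sigma''(1)\ne0$, we can choose $y$ with $D''(0)<0$. Then $D(0)-D(t)\ge ct^2$ near $0$, and $D(0)-D(t)\le C_3\bar\sigma(t)^2$ on $[0,1]$ for some $C_3>0$.

Fix an integer $m\ge4hC_3$. For each $j<h$, add $m$ copies of the sample with input $(\mathbf e^j-\mathbf e^{j+1},0)$ and label $h/2$. We obtain

$$N_{va}(F(0)-F(x))=D(0)-D(x_1)-m\sum_{j<h}(\bar\sigma(x_j)-\bar\sigma(x_{j+1}))^2.$$

The first two claims of (iii) follow at once. If $F(x)<F(0)$, the Cauchy–Schwarz inequality gives, for every $j$,

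$$(\bar\sigma(x_j)-\bar\sigma(x_1))^2\le\frac{hC_3}m\,\bar\sigma(x_1)^2\le\frac14\bar\sigma(x_1)^2.$$

Hence $\bar\sigma(x_j)\ge\bar\sigma(x_1)/2$, and so $x_j\ge cx_1$. ∎
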